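\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathrm{Regret}}

\title{Learning from Delayed Outcomes via Proxies:\\ A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster that waits $D$ rounds for each outcome can benefit from a proxy that arrives at once. \citet{Mann2019} proved that, on $N$ adversarially ordered instances, the regret of their factored forecaster grows with $D+N$ rather than $D\times N$. We give a short, self-contained proof of this theorem. The original argument compares the forecaster with an undelayed copy, bounds the drift between the two, and imports a regret bound for the copy. We replace these three steps by one observation: the symbol being predicted is exchangeable with the symbols used to predict it, however old they are. The resulting bound is also sharper. The cost of delay falls from order $D|\Y||\Z|\ln(T/|\Z|)$ to $D|\Z|\ln|\Y|$, where $\Y$ and $\Z$ are the outcome and proxy alphabets and $T$ is the horizon.
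\end{abstract}

\section{Introduction}

Recommender systems often make many predictions about an item before learning how the first one turned out. \citet{Mann2019} showed that an early signal, called a proxy, can prevent the forecaster from paying for this wait again with every new item. This paper gives a simpler proof of their guarantee.

\medskip\noindent{\bf Motivating Example:} A platform for online courses wants to predict whether a student will finish a course. The answer takes months, but the platform soon sees whether the student completes the first lesson. If the link between these two events is common to all courses, it has to be learned only once. What remains to be learned about a new course involves no waiting.

\medskip\noindent{\bf The Problem:} An oblivious adversary chooses a sequence of instances. Each instance generates a random proxy, and each proxy generates a random outcome, which is reported late. The factored forecaster estimates both steps by Laplace's add-one rule and composes the estimates. We want to bound its expected regret under the logarithmic loss.

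\medskip\noindent{\bf Proposed Solution:} When the add-one rule is evaluated at the symbol that actually occurs, the added one can be read as that occurrence. The numerator is then a count in a sample that includes the present round, and all members of this sample play the same role. Averaging over them bounds the expected regret of the round in terms of the sample size alone. Delay matters only because it shrinks the sample, by at most $D$.

\medskip\noindent{\bf Contribution:}
\begin{enumerate}
\item We prove Theorem~1 of \citet{Mann2019} for the same algorithm under the same assumption. The proof has one lemma and quotes only the inequalities of Jensen and Bernoulli.
\item The same proof gives explicit constants and a delay term that stays bounded as the horizon grows. When $|\Z|\le N$, no forecaster can avoid this term.
\end{enumerate}

\section{Formal Problem Description \& Approach}
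\label{sec:formal}

We use the model of \citet{Mann2019}. Instances, proxies and outcomes lie in nonempty finite sets $\X$, $\Z$ and $\Y$, with $N=|\X|$. The horizon $T\ge1$ and the delay $D\ge0$ are integers, and round indices range over $\{1,\dots,T\}$. Two unknown conditional distributions $h$ and $g$ generate the data.

\begin{assume}\label{asm}
The instances $x_1,\dots,x_T$ are arbitrary and fixed before play. The proxies $z_t\sim h(\cdot|x_t)$ are independent. Given all the proxies, the outcomes $y_t\sim g(\cdot|z_t)$ are independent.
\end{assume}

Instances drawn at random before play are covered by conditioning on them. In round $t$, the forecaster sees $x_t$, announces a distribution $\hat p_t$ on $\Y$, and loses $-\ln\hat p_t(y_t)$. It then observes $z_t$ and, if $t>D$, also $y_{t-D}$. Its expected regret is
\[
\E[\regret_T]=\sup_{\omega}\;\sum_{t=1}^T\E\left[\ln\frac{\omega(y_t|x_t)}{\hat p_t(y_t)}\right],
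\]
where $\omega$ ranges over all conditional distributions on $\Y$ given $\X$.

\medskip\noindent{\bf The Factored Forecaster:} With Laplace estimators as its base, Algorithm~1 of \citet{Mann2019} predicts
\begin{equation}\label{eqn:ff}
\hat p_t(y)=\sum_{z\in\Z}\hat g_t(y|z)\,\hat h_t(z|x_t),
\end{equation}
where each factor uses the observations available before round $t$:
\[
\hat h_t(z|x)=\frac{1+\#\{s<t: x_s=x,\ z_s=z\}}{|\Z|+\#\{s<t: x_s=x\}},
\qquad
\hat g_t(y|z)=\frac{1+\#\{s<t-D: z_s=z,\ y_s=y\}}{|\Y|+\#\{s<t-D: z_s=z\}}.
\]

\begin{theorem}\label{thm}
Under Assumption~\ref{asm}, for all $T\ge1$ and $D\ge0$, the forecaster \eqref{eqn:ff} satisfies
\[
\E[\regret_T]\le
\underbrace{\min\{T,D|\Z|\}\ln|\Y|}_{(a)}
+\underbrace{(|\Y|-1)|\Z|\ln\Big(1+\frac{T}{|\Z|}\Big)}_{(b)}
+\underbrace{(|\Z|-1)N\ln\Big(1+\frac{T}{N}\Big)}_{(c)}.
\]
\end{theorem}

Appendices~\ref{app:laplace} and~\ref{app:proof} contain the whole proof. Term (a) is the cost of waiting, (b) is the cost of learning $g$, and (c) is the cost of learning $h$. Appendix~\ref{app:lower} gives a lower bound that matches (a).

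\medskip\noindent{\bf Comparison with the Original Bound:} If $T\ge2\max\{N,|\Z|\}$, then $\ln|\Y|\le|\Y|\ln2\le|\Y|\ln(T/|\Z|)$. Since also $\ln(1+r)\le2\ln r$ for $r\ge2$, Theorem~\ref{thm} gives
\[
\E[\regret_T]\le 2\Big((D+1)|\Y||\Z|\ln\frac{T}{|\Z|}+|\Z|N\ln\frac{T}{N}\Big).
\]
This is the statement of \citet{Mann2019}, with constant $2$ in place of their $O(\cdot)$.

That expression vanishes at $T=N=|\Z|$, so for short horizons its logarithms must be read as $\ln(1+\cdot)$. In this form it follows for every $T$. Indeed, with $r=T/|\Z|$, term (a) is at most $D|\Z|\min\{1,r\}\cdot|\Y|\ln2\le D|\Y||\Z|\ln(1+r)$.

\section{Related Work}

The only earlier proof of the theorem that we know of is that of \citet{Mann2019}. It has four ingredients:
\begin{enumerate}
\item[(i)] a bound on the accumulated drift between delayed and undelayed Laplace estimators, following \citet{Joulani2016};
\item[(ii)] the worst-case regret of the undelayed estimator, quoted from \citet{Cesa2006};
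\item[(iii)] a regret theorem for a direct forecaster, obtained by combining (i) and (ii);
\item[(iv)] a split of the regret between the two factors, derived from the log-sum inequality and auxiliary proxies drawn from a posterior distribution.
\end{enumerate}
Our proof does without (i)--(iii). We keep their split (iv), which is an instance of the data-processing inequality \citep{Cover2006}. We derive it from the usual Jensen argument for a likelihood ratio, with no auxiliary proxies and no need to identify the best competitor.

The tools that replace (i)--(iii) are classical. The single-round bound \eqref{eqn:round} is the known risk bound for the Laplace estimator on an i.i.d.\ sample; see \citet{Catoni1997}, \citet[Proposition~1]{Mourtada2022}, and the account in \citet{Mourtada2025}. We prove it in full by leave-one-out averaging, a technique used for such bounds by \citet{Forster2000}, among others. The idea of charging for delay by counting missing observations appears in \citet{Joulani2013}. They show that delay has an additive cost in stochastic problems, and note that each value of a finite side information can be treated separately. Our contribution is to observe that, after conditioning on the proxies, these two ideas apply directly to the factored forecaster and make the drift analysis unnecessary.

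\citet{Vernade2020} and \citet{Esposito2023} study intermediate observations in delayed bandit problems, where the feedback and the notion of regret differ from those considered here.

\section{Discussion}

The proof is short because it uses the randomness of the outcomes from the start. The earlier analysis passes through a guarantee for arbitrary outcome sequences, although the main theorem assumes that outcomes are conditionally independent. That intermediate guarantee \citep[Theorem~2]{Mann2019} is of separate interest, and we neither use nor reprove it. Avoiding it is also what removes the product of $D$ and $\ln T$ from the bound.

The symmetry argument relies on the instances being chosen before play, as they are in the original model. An adversary who reacts to past outcomes would require a different argument.

\begin{thebibliography}{99}

\bibitem[Catoni(1997)]{Catoni1997}
O.~Catoni. The mixture approach to universal model selection. Technical report, \'Ecole Normale Sup\'erieure, 1997.

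\bibitem[Cesa-Bianchi and Lugosi(2006)]{Cesa2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cover and Thomas(2006)]{Cover2006}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Esposito et~al.(2023)]{Esposito2023}
E.~Esposito, S.~Masoudian, H.~Qiu, D.~van~der Hoeven, N.~Cesa-Bianchi, and Y.~Seldin. Delayed bandits: When do intermediate observations help? In \emph{ICML}, 2023. arXiv:2305.19036.

\bibitem[Forster and Warmuth(2000)]{Forster2000}
J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. In \emph{COLT}, 2000.

\bibitem[Joulani et~al.(2013)]{Joulani2013}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013. arXiv:1306.0686.

\bibitem[Joulani et~al.(2016)]{Joulani2016}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In \emph{AAAI}, 2016.

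\bibitem[Mann et~al.(2019)]{Mann2019}
T.~A. Mann, S.~Gowal, A.~Gy\"orgy, H.~Hu, R.~Jiang, B.~Lakshminarayanan, and P.~Srinivasan. Learning from delayed outcomes via proxies with applications to recommender systems. In \emph{ICML}, PMLR 97:4324--4332, 2019. arXiv:1807.09387.

\bibitem[Mourtada(2025)]{Mourtada2025}
J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.

\bibitem[Mourtada and Ga\"iffas(2022)]{Mourtada2022}
J.~Mourtada and S.~Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1912.10784.

\bibitem[Vernade et~al.(2020)]{Vernade2020}
C.~Vernade, A.~Gy\"orgy, and T.~Mann. Non-stationary delayed bandits with intermediate observations. In \emph{ICML}, 2020. arXiv:2006.02119.

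\bibitem[Weinberger and Ordentlich(2002)]{Weinberger2002}
M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.

\end{thebibliography}

\appendix

\section{Analysis of the Delayed Laplace Estimator}
\label{app:laplace}

One lemma covers both factors of the forecaster.

\begin{lemma}\label{lem}
Fix an integer $d\ge0$ and contexts $u_1,\dots,u_T$ in a finite set $\U$. Let $v_t\sim q(\cdot|u_t)$ be independent symbols from an alphabet of size $k$, and let
\[
\hat q_t(v|u)=\frac{1+\#\{s<t-d:u_s=u,\ v_s=v\}}{k+\#\{s<t-d:u_s=u\}}.
\]
Then
\[
\sum_{t=1}^T\E\left[\ln\frac{q(v_t|u_t)}{\hat q_t(v_t|u_t)}\right]
\le\min\{T,d|\U|\}\ln k+(k-1)|\U|\ln\Big(1+\frac{T}{|\U|}\Big).
\]
\end{lemma}

\begin{proof}
Fix $t$ and write $u=u_t$. Consider the nonrandom set $S=\{s<t-d:u_s=u\}\cup\{t\}$. Let $n_t=|S|$ and $c(v)=\#\{s\in S:v_s=v\}$, so that $\hat q_t(v_t|u)=c(v_t)/(n_t+k-1)$. The symbols $(v_s)_{s\in S}$ are i.i.d., and permuting them does not change $c$. Therefore
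\[
\E\left[\frac{q(v_t|u)}{c(v_t)}\right]
=\frac1{n_t}\,\E\Bigg[\sum_{s\in S}\frac{q(v_s|u)}{c(v_s)}\Bigg]
=\frac1{n_t}\,\E\Bigg[\sum_{v:\,c(v)>0}q(v|u)\Bigg]\le\frac1{n_t},
\]
and Jensen's inequality gives
\begin{equation}\label{eqn:round}
\E\left[\ln\frac{q(v_t|u_t)}{\hat q_t(v_t|u_t)}\right]\le\ln\Big(1+\frac{k-1}{n_t}\Big).
\end{equation}

Now sum over $t$. The first $d$ visits to each context account for at most $\min\{T,d|\U|\}$ rounds in total, and each contributes at most $\ln k$. If round $t$ is visit number $d+j$ to its context, with $j\ge1$, then $n_t\ge j$, because $S$ omits only visits in the $d$ rounds preceding $t$. By Bernoulli's inequality, this round contributes at most $(k-1)\ln\frac{j+1}{j}$. For a context $u$ with $T_u$ visits, these terms telescope to at most $(k-1)\ln(1+T_u)$. Finally, $\sum_u\ln(1+T_u)\le|\U|\ln(1+T/|\U|)$ by concavity.
\end{proof}

\section{Proof of Theorem~\ref{thm}}
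\label{app:proof}

\begin{proof}
Fix a competitor $\omega$ and set
\[
W_t=\frac{\omega(y_t|x_t)}{\hat p_t(y_t)}\cdot
\frac{\hat g_t(y_t|z_t)\,\hat h_t(z_t|x_t)}{g(y_t|z_t)\,h(z_t|x_t)}.
\]
Given the past $(z_s,y_s)_{s<t}$, the estimators are fixed, and $(z_t,y_t)=(z,y)$ with probability $g(y|z)h(z|x_t)$. This probability, when positive, cancels the last denominator. Hence, by \eqref{eqn:ff},
\[
\E[W_t\mid\text{past}]\le\sum_{y\in\Y}\frac{\omega(y|x_t)}{\hat p_t(y)}\sum_{z\in\Z}\hat g_t(y|z)\,\hat h_t(z|x_t)=1.
\]
Jensen's inequality gives $\E[\ln W_t]\le0$, that is,
\[
\E\left[\ln\frac{\omega(y_t|x_t)}{\hat p_t(y_t)}\right]
\le\E\left[\ln\frac{g(y_t|z_t)}{\hat g_t(y_t|z_t)}\right]
+\E\left[\ln\frac{h(z_t|x_t)}{\hat h_t(z_t|x_t)}\right].
\]
Sum over $t$. For the first sum on the right, condition on $z_1,\dots,z_T$. By Assumption~\ref{asm}, Lemma~\ref{lem} then applies with $(u_t,v_t,d)=(z_t,y_t,D)$ and gives the nonrandom bound $(a)+(b)$. For the second sum, Lemma~\ref{lem} with $(u_t,v_t,d)=(x_t,z_t,0)$ gives $(c)$.
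\end{proof}

\section{A Hard Prediction Task}
\label{app:lower}

This section is not needed for Theorem~\ref{thm}. It shows that term (a) is unavoidable when $|\Z|\le N$, using blocks of length $D+1$ as in \citet{Weinberger2002}.

Write $\X=\{1,\dots,N\}$ and $\Z=\{1,\dots,|\Z|\}$. For $i\le|\Z|$, let instance $i$ always produce proxy $i$, and let proxy $i$ always produce outcome $b_i$. The labels $b_i$ are drawn before play, independently and uniformly from $\Y$. Show instances $1,\dots,|\Z|$ in turn, each for $D+1$ consecutive rounds, stopping if round $T$ is reached. Fill any remaining rounds with instance $1$.

Throughout block $i$, everything the forecaster has seen is independent of $b_i$. By Jensen's inequality, its expected loss in each round of the block is at least $\ln|\Y|$. Losses in later rounds are nonnegative, and the best competitor has zero loss. So for every forecaster there is a fixed choice of the labels $b_i$ for which
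\[
\E[\regret_T]\ge\min\{T,(D+1)|\Z|\}\ln|\Y|.
\]

\end{document}
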